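# On the Existence of Additive Gaussian Distributions for Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The additive Gaussian distribution was introduced as a non-Gaussian model under which functional additive conditional independence coincides with conditional independence. Its density involves the mean and covariance of its own polynomial features, so its definition is a fixed-point equation. In this article, we ask whether the equation has a solution. We show that it has none of order two or more, for any number of nodes and any dimension, even if Lebesgue measure is replaced by a unimodal reference measure. We then show that this failure is unstable. There is a single smooth reference density, uniformly as close to one as we please, for which exact solutions exist for every order and every graph. Under these solutions, additive conditional independence, conditional independence and graph separation agree for all triples of node sets, and the additive correlation operator is well conditioned uniformly in the graph.

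**KEYWORDS:** Additive conditional independence; Faithfulness; Fixed-point index; Graphical model; Polynomial kernel.

## 1. Introduction

### 1.1. Motivation and Proposal

Functional additive conditional independence (FACI) allows a graph of random functions to be estimated with one-dimensional kernels. To interpret that graph, one needs to know when FACI agrees with conditional independence (CI). For this purpose, Lee, Li, Li, and Zhao (2023, Section 2.2) introduced the *additive Gaussian distribution* of order $\alpha$, with density

$$f(u)\propto\exp\left[-\tfrac12\{R(u)-\mu\}^{\mathsf T}\Sigma^{-1}\{R(u)-\mu\}\right],\qquad \mu=E\,R(U),\quad \Sigma=\operatorname{var}R(U). \tag{1}$$

Here $R$ lists the monomials of degrees $1$ to $\alpha$ at each node. Their Theorem 1 says that the FACI and CI graphs coincide under (1), and they used (1) to illustrate their regularity conditions.

The density $f$ appears on both sides of (1), and integrability does not guarantee a solution. Consider the density $f(x)\propto\exp[-\{(x-\mu_1)^2+(x^2-\mu_2)^2\}/2]$ of their Example 1. If $\mu_1=EU$ and $\mu_2=EU^2$, then integration by parts gives $\operatorname{var}U+2\operatorname{var}U^2=1$. But $\Sigma=I_2$ requires this sum to be $3$.

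We therefore ask which graphs carry an additive Gaussian distribution of order $\alpha\ge2$. For (1) as written, the answer is none. If each node's Lebesgue measure is multiplied by a suitable function $h$ with $|h-1|\le\delta$, the answer is all of them, however small $\delta$ is.

### 1.2. Related Work

Additive conditional independence is due to Li, Chun, and Zhao (2014), and its functional version to Li and Solea (2018). Both related it to CI under Gaussian copula models. For discrete variables, Loh and Wainwright (2013, Corollary 2) showed that the inverse covariance of the node statistics respects any graph with singleton separators. Tao, Li, and Xue (2021) related the two graphs for binary models under a linear conditional mean condition. Our construction allows arbitrary graphs and polynomial kernels of every degree.

Gaussian models in a feature space have been used for density estimation, for instance by Huszár and Lacoste-Julien (2011). The closest work on the fixed-point equation is Lasserre (2011); see also Lasserre (2026). He considered the vector $v$ of all monomials of one degree, and densities proportional to $\exp(-k\,v^{\mathsf T}\Theta v)$ for a particular constant $k$. He identified the matrices $\Theta$ that invert their own moment matrices as the critical points of an explicit function. The constant in our Theorem 1 is the nonhomogeneous counterpart of his, and the dilation identity behind it is classical. Our main contribution is the existence result, Theorem 2, in which the fixed point must also have a prescribed pattern of zeros.

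The proof borrows three ideas: the fixed-point index (Granas and Dugundji 2003), the nonvanishing of the Möbius function of a geometric lattice (Rota 1964), and the solution of degenerate equations through second variations (Agrachev and Sachkov 2004, chap. 20).

### 1.3. Organization

Section 2 gives the definitions. Section 3 treats nonexistence and Section 4 existence. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Model

### 2.1. Functional Additive Conditional Independence

As in Lee et al. (2023, Section 2.2), each random function $X_i$, $i=1,\ldots,p$, lies in an $m$-dimensional space. We identify it with its coordinate vector $U_i\in\mathbb R^m$ in an orthonormal basis. Let $Q(x)\in\mathbb R^N$ list the monomials in $x\in\mathbb R^m$ of degrees $1$ to $\alpha$, and let $R(u)$ stack $Q(u_1),\ldots,Q(u_p)$.

Suppose $\mu=ER(U)$ and $\Sigma=\operatorname{var}R(U)$ exist and $\Sigma$ is nonsingular. The kernel $(1+\langle x,x'\rangle)^\alpha$ generates the polynomials of degree at most $\alpha$. For disjoint node sets $A,B,S$, FACI under this kernel is therefore the relation

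$$U_A\perp_\alpha U_B\mid U_S\quad\Leftrightarrow\quad\Sigma_{AB}=\Sigma_{AS}\Sigma_{SS}^{-1}\Sigma_{SB}. \tag{2}$$

We write $\perp$ for CI. Modulo constants, the additive correlation operator is represented by

$$\operatorname{cor}(\Sigma)=\operatorname{diag}(\Sigma_{ii}^{-1/2})\,\Sigma\,\operatorname{diag}(\Sigma_{ii}^{-1/2}).$$

### 2.2. Additive Gaussian Distribution

Define $K_U(u)=\{R(u)-\mu\}^{\mathsf T}\Sigma^{-1}\{R(u)-\mu\}$, where $\mu$ and $\Sigma$ are the moments above.

**Definition 1.** Let $h_1,\ldots,h_p$ be nonnegative measurable functions on $\mathbb R^m$. We say $U$ is additive Gaussian of order $\alpha$ relative to $(h_1,\ldots,h_p)$ if its density is proportional to $\exp\{-K_U(u)/2\}\prod_ih_i(u_i)$. If every $h_i$ equals $h$, we say relative to $h$.

Equation (1) is the case $h\equiv1$. Positive factors $h_i$ do not affect how the density factorizes, so the equivalence in Theorem 1 of Lee et al. (2023) holds for them too.

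The function $K_U$, relation (2) and the eigenvalues of $\operatorname{cor}(\Sigma)$ are unchanged by an invertible affine change of the features at each node. In particular, translating $U_i$ and $h_i$ together preserves Definition 1.

One might instead regard $\mu$ and $\Sigma$ in (1) as free parameters. The next example shows that the equivalence is then lost.

**Example 1.** Let $m=1$, $\alpha=2$, $p=3$, and

$$f(u)\propto\exp\Big\{u_1u_2+u_2u_3-\sum_i(u_i^2+u_i^4/2)\Big\}.$$

This has the exponential form in (1), and $U_1\perp U_3\mid U_2$. The function $g(x)=E(U_1\mid U_2=x)=E(U_3\mid U_2=x)$ is odd. It is not linear, being the derivative of a non-Gaussian cumulant generating function. After regression on $(1,U_2,U_2^2)$, the residual covariance of $U_1$ and $U_3$ is the squared $L_2$ distance from $g$ to the quadratic polynomials. This is positive, so FACI fails.

## 3. Nonexistence

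Call $h$ *unimodal* if there is a point $b$ such that $h\{b+t(x-b)\}\ge h(x)$ for all $x$ and $0<t\le1$. Constants, Gaussian densities and indicators of convex sets are unimodal.

**Theorem 1.** Suppose $U$ has density proportional to $\exp\{-K_U(u)/(2T)\}\prod_jh_j(u_j)$, where $T>0$ and some $h_i$ is unimodal. Then

$$T\ge\binom{m+\alpha}{m+1},$$

with equality if $h_i$ is constant. In particular, $T=1$ forces $\alpha=1$, and the only solutions of (1) are the nonsingular Gaussian distributions.

Theorem 1 and Proposition 5 of Lee et al. (2023) thus cover only the Gaussian case. Their estimation theorems do not assume (1) and are not contradicted.

The next result constrains any solution whose reference density is nearly constant.

**Proposition 1.** Suppose $U$ is additive Gaussian of order $\alpha\ge2$, and $|h_i-1|\le\delta\le1/2$ for some $i$. Then

$$\lambda_{\min}(\Sigma)\le c\,\delta^2E\|Q(U_i)\|^2,$$

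where $c$ depends only on $m$ and $\alpha$.

As $\delta\to0$, solutions with bounded moments must therefore concentrate near the zeros of a polynomial. We look for them there.

## 4. Existence

The construction has four steps. We first solve a discrete version of (1), which gives a limit model. We next show that small changes to the individual nodes can correct the pairwise moments of that model. We then approximate the model by a density of the required form. Finally, we combine the corrections for all orders and graphs into one reference density.

Call a positive definite $pm\times pm$ matrix $\Gamma$ *admissible* if none of its $m\times m$ blocks is zero. Until Section 4.4, fix $\alpha\ge2$ and an admissible $\Gamma$.

### 4.1. A Discrete Fixed Point and a Limit Model

In contrast to Theorem 1, the fixed-point equation is always solvable on a finite set.

**Lemma 1.** Let $\{v_a:a\in\Lambda\}$ be a finite family of nonzero vectors spanning $\mathbb R^n$, $n\ge2$, and let $\sigma_a>0$. There is a strictly positive probability vector $w$ such that

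$$w_a\propto\sigma_a\exp(-v_a^{\mathsf T}M_w^{-1}v_a/2),\qquad M_w=\sum_bw_bv_bv_b^{\mathsf T}.$$

Brouwer's theorem is not enough here, because the relevant map also has fixed points on the boundary of the simplex.

Let $\pi(t)=\prod_{j=1}^\alpha(t-j)$ and $P(x)=(\pi(x_1),\ldots,\pi(x_m))^{\mathsf T}$. The zero set of $P$ is the grid $\Lambda=\{1,\ldots,\alpha\}^m$. Let $\ell(x)$ be $Q(x)$ with $x_1^\alpha,\ldots,x_m^\alpha$ removed. Then $(\ell,P)$ is an invertible affine transformation of $Q$.

Monomials with all exponents below $\alpha$ are linearly independent on $\Lambda$. So Lemma 1 applies to $v_a=(1,\ell(a))$ and $\sigma_a=|\det DP(a)|^{-1}$. Let $\bar\ell$ and $C$ be the mean and the nonsingular covariance of $\ell$ under the resulting $w$. Then

$$w_a\propto|\det DP(a)|^{-1}\exp\left[-\tfrac12\{\ell(a)-\bar\ell\}^{\mathsf T}C^{-1}\{\ell(a)-\bar\ell\}\right]. \tag{3}$$

The *limit model* is $Y_i=(W_i,Z_i)\in\mathcal Y=\Lambda\times\mathbb R^m$. Here $W_1,\ldots,W_p$ are iid with law $w$, and $Z\sim N(0,\Gamma)$ is independent of them.

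### 4.2. Second-Order Correction of the Moments

Consider the nonconstant monomials $\prod_ia_i^{\gamma_i}z_i^{\kappa_i}$ in variables $a_i,z_i\in\mathbb R^m$ such that:

- at most two nodes are involved;
- every entry of every multi-index $\gamma_i$ is below $\alpha$;
- $\sum_i(|\gamma_i|+\alpha|\kappa_i|)\le2\alpha$.

Let $\Phi(a,z)\in\mathbb R^q$ list these monomials, each minus its expectation at $(W,Z)$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^q$.

**Lemma 2.** There exist a nonsingular matrix $\Xi$ and functions $k_i^{\theta,s}$ on $\mathcal Y$, indexed by $0<\theta\le1$ and $s\in\mathbb B$ and affine in $s$, with the following properties. The functions $k_i^{\theta,s}-1$ are smooth, supported in one compact set, and uniformly $O(\theta)$. Moreover, uniformly in $s$,

$$\theta^{-2}\,\Xi^{-1}E\Big\{\Phi(Y)\prod_ik_i^{\theta,s}(Y_i)\Big\}=s+O(\theta). \tag{4}$$

The factors act on single nodes, so they create no edges. Yet they control the moments of every pair, including nonadjacent pairs.

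### 4.3. Passage to a Continuous Density

Choose $\eta>0$ smaller than the absolute value of every critical value of $\pi$. The set $\mathcal G=\{x:\|P(x)\|_\infty<\eta\}$ is a union of disjoint boxes, one around each $a\in\Lambda$. The map $P$ sends each box diffeomorphically onto $(-\eta,\eta)^m$, with Jacobian bounded away from zero.

For $x$ in the box around $a$, put $y_\epsilon(x)=(a,P(x)/\epsilon)$. For $x\notin\mathcal G$, put $y_\epsilon(x)=x$, regarded as a point in a separate copy of $\mathbb R^m$. Then $y_\epsilon$ is an injection into $\mathcal Y^+=\mathcal Y\sqcup\mathbb R^m$. We apply $P$ and $y_\epsilon$ to $u$ node by node, and set $\Phi_\epsilon(u)=\Phi(u,P(u)/\epsilon)$.

**Lemma 3.** There are symmetric matrices $C_{i,\epsilon}$, converging to $C$ as $\epsilon\to0$, such that the function

$$K_\epsilon(u)=\sum_i\{\ell(u_i)-\bar\ell\}^{\mathsf T}C_{i,\epsilon}^{-1}\{\ell(u_i)-\bar\ell\}+\epsilon^{-2}P(u)^{\mathsf T}\Gamma^{-1}P(u) \tag{5}$$

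has the following properties for small $\epsilon$.

(a) If $E\Phi_\epsilon(U)=0$, then $K_U=K_\epsilon$, and $(\ell(U_1),\ldots,\ell(U_p),P(U)/\epsilon)$ has covariance $\operatorname{diag}(C_{1,\epsilon},\ldots,C_{p,\epsilon},\Gamma)$.

(b) Let $\rho_\epsilon$ be the probability law with density proportional to $e^{-K_\epsilon/2}$. As $\epsilon\to0$, its image under $y_\epsilon$ converges in total variation to the law of $Y$, and

$$\sup_{|k|\le1}\Big\|\int\Phi_\epsilon\,(k\circ y_\epsilon)\,d\rho_\epsilon-E\{\Phi(Y)k(Y)\}\Big\|\to0,$$

where $k$ ranges over measurable functions on $(\mathcal Y^+)^p$.

### 4.4. Existence for Every Graph

Let $\mathsf G_\Gamma$ be the graph joining $i\ne j$ when the block $(\Gamma^{-1})_{ij}$ is nonzero.

**Theorem 2.** Fix $m\ge1$, $0<\delta<1$, and a countable family $\mathcal F$ of admissible matrices, with any numbers of nodes. There is a $C^\infty$ function $h:\mathbb R^m\to[1-\delta,1+\delta]$ with the following property. For every $\alpha\ge2$ and $\Gamma\in\mathcal F$, there is an additive Gaussian $U$ of order $\alpha$ relative to $h$ such that, with $Z\sim N(0,\Gamma)$ and for all disjoint $A,B,S$:

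(a) $U_A\perp_\alpha U_B\mid U_S$ if and only if $Z_A\perp Z_B\mid Z_S$;

(b) if $S$ separates $A$ from $B$ in $\mathsf G_\Gamma$, then $U_A\perp U_B\mid U_S$, and the latter relation implies $Z_A\perp Z_B\mid Z_S$;

(c) the eigenvalues of $\operatorname{cor}(\Sigma)$ are those of $\operatorname{cor}(\Gamma)$, together with ones.

**Corollary 1.** Fix $m\ge1$ and $0<\delta<1$. There is one $C^\infty$ function $h$ with $|h-1|\le\delta$ such that, for every $\alpha\ge2$ and every finite graph $\mathsf G$, some additive Gaussian $U$ of order $\alpha$ relative to $h$ satisfies

$$U_A\perp_\alpha U_B\mid U_S\ \Leftrightarrow\ U_A\perp U_B\mid U_S\ \Leftrightarrow\ S\text{ separates }A\text{ from }B\text{ in }\mathsf G$$

for all disjoint $A,B,S$. Moreover, the eigenvalues of $\operatorname{cor}(\Sigma)$ lie in $[1/3,3]$.

The eigenvalue bound is Assumption 3 of Lee et al. (2023), with a constant free of $p$, $\alpha$ and $\mathsf G$. The degeneracy required by Proposition 1 is confined to the individual nodes.

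## 5. Discussion

The additive Gaussian distribution, as originally defined, contains nothing beyond the Gaussian. Gaussian reference measures, a natural choice for functional data, admit no solution of higher order either. Nevertheless, an arbitrarily small uniform change of reference density yields exact solutions with the intended graphical properties.

The solutions we construct concentrate near a grid, and their dependence is carried by the nonmonotone features $P(U_i)$, up to translation. One $h$ serves countably many of them, so they do not form a parametric model. Our results concern polynomial kernels only. We also leave open whether, for $h\equiv1$ and $\alpha\ge2$, the single value of $T$ allowed by Theorem 1 admits a solution with dependent nodes.

## Appendix: Proofs

### A.1. Proof of Theorem 1

Translate so that $b=0$. Let $J$ be the diagonal matrix that records the degree of each monomial at node $i$ and is zero at the other nodes. Padding a monomial to degree $\alpha$ with one extra variable, and using symmetry among the $m+1$ variables, gives

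$$\operatorname{tr}J=\frac{m\alpha}{m+1}\binom{m+\alpha}{m}=m\binom{m+\alpha}{m+1}.$$

Let $u^t$ be $u$ with $u_i$ replaced by $tu_i$. Then $R(u^t)=t^JR(u)$. The polynomial $g(t)=EK_U(U^t)$ therefore satisfies

$$g'(1)=2E[\{R(U)-\mu\}^{\mathsf T}\Sigma^{-1}JR(U)]=2\operatorname{tr}J. \tag{6}$$

For $0<t<1$, we have $h_i(x/t)\le h_i(x)$. Substituting $x=tu_i$ gives

$$E\exp[\{K_U(U)-K_U(U^t)\}/(2T)]\le t^{-m}.$$

By Jensen's inequality, $g(1)-g(t)\le-2Tm\log t$. Dividing by $1-t$ and letting $t\uparrow1$ gives $\operatorname{tr}J\le Tm$. If $h_i$ is constant, the same bound holds for $t>1$, which gives the reverse inequality.

Finally, the binomial coefficient exceeds one when $\alpha\ge2$. For $\alpha=1$, equation (1) describes exactly the nonsingular Gaussian laws. ∎

### A.2. Proof of Proposition 1

Put $\xi(u)=\tfrac12u_i^{\mathsf T}\nabla_iK_U(u)=\{R(u)-\mu\}^{\mathsf T}\Sigma^{-1}JR(u)$. By (6), $E\xi(U)=\operatorname{tr}J>m$.

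Let $f$ be the density of $U$, and let $f_0$ be the density proportional to $f(u)/h_i(u_i)$. Then $|f_0-f|\le4\delta f$. Integration by parts in $u_i$ gives $\int\xi f_0=m$. Hence, by the Cauchy–Schwarz inequality,

$$\operatorname{tr}J-m\le4\delta E|\xi(U)|\le4\delta\alpha\left[\operatorname{tr}\{(\Sigma^{-1})_{ii}\}\,E\|Q(U_i)\|^2\right]^{1/2}.$$

The result follows from $\operatorname{tr}\{(\Sigma^{-1})_{ii}\}\le N/\lambda_{\min}(\Sigma)$. ∎

### A.3. Proof of Lemma 1

We use the following consequence of the normalization, excision and contraction properties of the fixed-point index (Granas and Dugundji 2003, §12).

*Let $\mathcal K\subset\Delta$ be compact polyhedra, and let $F:\Delta\to\Delta$ be continuous. Suppose $F$ maps a neighborhood of $\mathcal K$ into $\mathcal K$ and has no fixed point outside $\mathcal K$. Then $F$ and $F|_{\mathcal K}$ have the same Lefschetz number.*

**The map.** Let $\Delta$ be the probability simplex on $\Lambda$. For $w\in\Delta$, define

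$$L_w=\operatorname{span}\{v_a:w_a>0\},\qquad d_a(w)=\sup_x\,(2x^{\mathsf T}v_a-x^{\mathsf T}M_wx).$$

Then $d_a(w)$ is finite exactly when $v_a\in L_w$. It equals $v_a^{\mathsf T}M_w^{-1}v_a$ when $L_w=\mathbb R^n$.

The function $d_a:\Delta\to[0,\infty]$ is lower semicontinuous, as a supremum of continuous functions. It is upper semicontinuous because $M_{w'}\ge\{1-o(1)\}M_w$ as $w'\to w$. Hence $F(w)_a\propto\sigma_ae^{-d_a(w)/2}$ defines a continuous map $F:\Delta\to\Delta$, whose normalizing sum is bounded away from zero.

Let $\mathcal K=\{w:L_w\ne\mathbb R^n\}$, which is a union of faces of $\Delta$. Any fixed point of $F$ outside $\mathcal K$ is strictly positive and proves the lemma. Suppose there is none.

**Behavior near $\mathcal K$.** For $0<\tau<1/(2|\Lambda|)$, define a probability vector by $F_\tau(w)_a\propto\{F(w)_a-\tau\}_+$. Then $F_\tau\le2F$ coordinatewise, and $F_\tau\to F$ uniformly as $\tau\to0$.

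Fix $w^0\in\mathcal K$. Put $O=\{a:v_a\notin L_{w^0}\}$ and $e(w)=\sum_{a\in O}w_a$. Then $e(w^0)=0$, while $e(w)>0$ outside $\mathcal K$. For $a\in O$, restrict $x$ in the supremum to multiples of the component of $v_a$ orthogonal to $L_{w^0}$. This gives $d_a(w)\ge2c/e(w)$ for some $c>0$. Consequently,

$$e\{F_\tau(w)\}\le c'\exp\{-c/e(w)\}<e(w)$$

for all $w\notin\mathcal K$ sufficiently close to $w^0$, uniformly in $\tau$.

There is thus an open neighborhood of $\mathcal K$, independent of $\tau$, in which all fixed points of $F_\tau$ belong to $\mathcal K$. On its compact complement, $F$ has no fixed point, so neither has $F_\tau$ for small $\tau$. Fix such a $\tau$.

Near $w^0$, the coordinates of $F_\tau$ in $O$ vanish. So $F_\tau$ maps a neighborhood of $\mathcal K$ into $\mathcal K$. For $w\in\mathcal K$, both $w$ and $F_\tau(w)$ are supported on $\{a:v_a\in L_w\}$. Hence $F_\tau|_{\mathcal K}$ is homotopic to the identity along segments. Since $\Delta$ is contractible, the quoted result shows that $\mathcal K$ has Euler characteristic $\chi(\mathcal K)=1$.

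**The contradiction.** Counting faces gives $\chi(\mathcal K)=1+(-1)^n\beta$, where

$$\beta=\sum_{I\subseteq\Lambda:\ \{v_a:a\in I\}\text{ spans }\mathbb R^n}(-1)^{|I|-n}.$$

It is classical that $\beta>0$ (Rota 1964), and we recall the argument. Define $\beta$ by the same formula for any finite family of vectors. It vanishes if the family does not span or contains a zero vector. It equals one for the empty family in dimension zero.

For $v_a\ne0$, the value of $\beta$ is the sum of its values for two smaller families: the one with $a$ deleted, and the image of that one in $\mathbb R^n/\operatorname{span}(v_a)$. By induction, $\beta\ge0$ always.

Now take a spanning family of nonzero vectors. If another member is parallel to $v_a$, the deleted family is again of this kind. Otherwise the quotient family is. Induction gives $\beta>0$, which contradicts $\chi(\mathcal K)=1$. ∎

### A.4. Proof of Lemma 2

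The monomials defining $\Phi$, together with $1$, are linearly independent on $\mathcal Y^p$, and $Y$ has full support. So $c^{\mathsf T}\Phi(Y)$ is not almost surely zero when $c\ne0$. Let $\mathcal D$ be the space of smooth compactly supported functions on $\mathcal Y$.

If $p=1$, it follows that the vectors $E\{\Phi(Y)g(Y)\}$, $g\in\mathcal D$, span $\mathbb R^q$. Choose $g_1,\ldots,g_q$ giving a basis, let $\Xi$ have this basis as its columns, and take $k_1^{\theta,s}=1+\theta^2\sum_rs_rg_r$.

Now let $p\ge2$. For $i\ne j$ and $g,g'\in\mathcal D$, define

$$b_i(g)=E\{\Phi(Y)g(Y_i)\},\qquad b_{ij}(g,g')=E\{\Phi(Y)g(Y_i)g'(Y_j)\}.$$

**Claim.** For each $c\ne0$, some bilinear form $c^{\mathsf T}b_{ij}$ has infinite rank.

The function $\varphi=c^{\mathsf T}\Phi$ is a sum of square-integrable functions of pairs of nodes. Since $E\varphi(Y)^2>0$, some $\psi=E\{\varphi(Y)\mid Y_i,Y_j\}$ is nonzero. By Gaussian conditioning, for suitable fixed values of $(W_i,W_j)$, it is a nonzero polynomial $\psi(z,z')$.

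Up to positive factors depending on $z$ or $z'$ alone, the density of $(Z_i,Z_j)$ is $\exp(z^{\mathsf T}\Omega z')$. Here $\Omega\ne0$, because $\Gamma_{ij}\ne0$.

For any $n$, choose $z'_1,\ldots,z'_n$ such that the vectors $\Omega z'_l$ are distinct and no $\psi(\cdot,z'_l)$ is the zero polynomial. The functions $\psi(z,z'_l)\exp(z^{\mathsf T}\Omega z'_l)$ are exponential polynomials in $z$ with distinct exponents, so they are linearly independent. Their evaluation matrix at some points $z_1,\ldots,z_n$ is therefore nonsingular. Narrow bump functions at the points $z_l$ and $z'_l$ show that $c^{\mathsf T}b_{ij}$ has rank at least $n$. This proves the claim.

**Choice of the perturbations.** For $r=1,\ldots,q$, we choose $g_r\in\mathcal D$ attached to a node $i_r$, and $g'_r\in\mathcal D$ attached to a node $j_r\ne i_r$, such that:

1. $b_{i_r}(g_r)=b_{j_r}(g'_r)=0$;
2. $b_{ij}(g,g')=0$ whenever $g$ and $g'$ are chosen at different steps and attached to distinct nodes $i$ and $j$;
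3. the vectors $\xi_r=b_{i_rj_r}(g_r,g'_r)$ are linearly independent.

At step $r$, take $c\ne0$ orthogonal to $\xi_1,\ldots,\xi_{r-1}$, and take $(i_r,j_r)$ from the claim. Conditions 1 and 2 restrict $g_r$ and $g'_r$ separately to subspaces of finite codimension. A form of infinite rank cannot vanish on a product of two such subspaces. So we can arrange $c^{\mathsf T}\xi_r\ne0$, which gives condition 3.

Put $\Xi=(\xi_1,\ldots,\xi_q)$ and

$$k_i^{\theta,s}=1+\theta\sum_{r:\,i_r=i}s_rg_r+\theta\sum_{r:\,j_r=i}g'_r.$$

Expand the product in (4). The term of order zero vanishes because $E\Phi(Y)=0$. The terms of order one vanish by condition 1. By condition 2, the terms of order two sum to $\theta^2\Xi s$. The remainder is $O(\theta^3)$, uniformly on $\mathbb B$. ∎

### A.5. Proof of Lemma 3

(a) Take the entries of $\ell(u_i)$ and $P(u_i)/\epsilon$ as the features at node $i$. The monomials in $\Phi_\epsilon$ include every feature and every product of two features, except possibly products of two entries of the same $\ell(u_i)$. If $E\Phi_\epsilon(U)=0$, their expectations are those of the limit model. Thus $E\ell(U_i)=\bar\ell$ and $EP(U)=0$, and all covariance blocks other than $\operatorname{var}\ell(U_i)$ are as stated.

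For a remaining product $x^\nu$, division by $\pi$ in each coordinate gives

$$x^\nu=\sum_{\gamma,\kappa}c_{\gamma\kappa}\,x^\gamma P(x)^\kappa,$$

where the entries of $\gamma$ are below $\alpha$ and $|\gamma|+\alpha|\kappa|\le|\nu|\le2\alpha$. Hence

$$EU_i^\nu=\sum_{\gamma,\kappa}c_{\gamma\kappa}\,\epsilon^{|\kappa|}E(W_i^\gamma Z_i^\kappa).$$

The right side does not depend on the law of $U$, and it converges to $EW_i^\nu$ because $P(W_i)=0$. Define $C_{i,\epsilon}$ as the matrix of these right sides minus $\bar\ell\,\bar\ell^{\mathsf T}$. Then $C_{i,\epsilon}\to C$, and (a) follows.

(b) Consider the measure $\epsilon^{-pm}e^{-K_\epsilon(u)/2}du$. On $\mathcal G^p$, change variables to $(a,z)=y_\epsilon(u)$. The resulting density, on $\|z\|_\infty<\eta/\epsilon$, is

$$e^{-z^{\mathsf T}\Gamma^{-1}z/2}\prod_i|\det DP(u_i)|^{-1}\exp\left[-\tfrac12\{\ell(u_i)-\bar\ell\}^{\mathsf T}C_{i,\epsilon}^{-1}\{\ell(u_i)-\bar\ell\}\right].$$

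For fixed $(a,z)$, we have $u_i\to a_i$. By (3), this density converges pointwise to a positive multiple of the density of $Y$. Also, $\Phi_\epsilon(u)\to\Phi(a,z)$.

The density is at most a constant times $e^{-z^{\mathsf T}\Gamma^{-1}z/2}$, and $\|\Phi_\epsilon(u)\|$ is at most a constant times $1+\|z\|^2$. By dominated convergence, both the density and its product with $\Phi_\epsilon$ converge in $L_1$.

Outside $\mathcal G^p$, we have $\|P(u)\|\ge\eta$. So, for small $\epsilon$,

$$K_\epsilon(u)\ge c\epsilon^{-2}+c\|P(u)\|^2,\qquad\|\Phi_\epsilon(u)\|\le c'\epsilon^{-2}(1+\|u\|)^{2\alpha}.$$

The integral of $1+\|\Phi_\epsilon\|$ over this region therefore tends to zero. Normalizing the measure proves (b). ∎

### A.6. Proof of Theorem 2

**Stability of dependence.** Fix $(\alpha,\Gamma)$. All laws considered on $(\mathcal Y^+)^p$ have densities with respect to one product measure, built from counting and Lebesgue measures. CI is the identity $f_{ABS}f_S=f_{AS}f_{BS}$ between marginal densities. It passes to total variation limits, by taking a subsequence along which these marginals converge almost everywhere; see also Lauritzen (2024).

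There are finitely many triples $(A,B,S)$. Hence there is $\zeta>0$ such that every CI relation of a law within total variation distance $\zeta$ of the law of $Y$ also holds for $Y$. It then holds for $Z$, since $W$ is independent of $Z$.

**A single pair $(\alpha,\Gamma)$.** Extend $k_i^{\theta,s}$ by $1$ to $\mathcal Y^+$, and put $\tilde k_i^s=k_i^{\theta,s}\circ y_\epsilon$. For bounded measurable $h_1,\ldots,h_p$, define

$$\Psi(h_1,\ldots,h_p)=\theta^{-2}\,\Xi^{-1}\int\Phi_\epsilon(u)\prod_ih_i(u_i)\,\rho_\epsilon(du).$$

Choose $\theta$ small by Lemma 2, and then $\epsilon$ small by Lemma 3(b), so that the following hold for all $s\in\mathbb B$:

- $\tilde k_i^s-1$ is smooth, compactly supported in $\mathcal G$, and bounded in absolute value by $\delta$;
- $\|\Psi(\tilde k_1^s,\ldots,\tilde k_p^s)-s\|\le1/2$;
- the law proportional to $\prod_i\tilde k_i^s(u_i)\,\rho_\epsilon(du)$ has image under $y_\epsilon$ within $\zeta/2$ of the law of $Y$.

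The function $1+\|\Phi_\epsilon\|$ is $\rho_\epsilon$-integrable. We can therefore choose a closed ball $\mathcal O\supset\mathcal G$, centered at the origin, so large that the following holds.

$(*)$ *Let $s\in\mathbb B$, and let each $h_i:\mathbb R^m\to[1-\delta,1+\delta]$ be measurable and equal to $\tilde k_i^s$ on $\mathcal O$. Then $s-\Psi(h_1,\ldots,h_p)\in\mathbb B$. Moreover, the law proportional to $\prod_ih_i(u_i)\,\rho_\epsilon(du)$ has image under $y_\epsilon$ within $\zeta$ of the law of $Y$.*

**All pairs at once.** Enumerate the countably many pairs $(\alpha,\Gamma)$ by $n$, and attach the subscript $n$ to the objects above. Choose points $x_{ni}\in\mathbb R^m$, $1\le i\le p_n$, such that all the balls $x_{ni}+\mathcal O_n$ are at mutual distance at least one. For $\mathbf s=(s_n)\in\prod_n\mathbb B_n$, define

$$h_{\mathbf s}(x)=\begin{cases}\tilde k_{ni}^{s_n}(x-x_{ni}),&x\in x_{ni}+\mathcal O_n,\\ 1,&x\text{ outside all these balls}.\end{cases}$$

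This function is smooth and takes values in $[1-\delta,1+\delta]$. For each $n$, the translates $h_{\mathbf s}(x_{ni}+\cdot)$ satisfy the hypothesis of $(*)$. Thus

$$\mathbf s\mapsto\Big(s_n-\Psi_n\{h_{\mathbf s}(x_{n1}+\cdot),\ldots,h_{\mathbf s}(x_{np_n}+\cdot)\}\Big)_n$$

maps the compact convex metrizable set $\prod_n\mathbb B_n$ into itself. The map is continuous by dominated convergence, because $h_{\mathbf s}(x)$ is continuous in $\mathbf s$ for each $x$. By the Schauder–Tychonoff theorem, it has a fixed point $\mathbf s^*$. Put $h=h_{\mathbf s^*}$. Then every $\Psi_n$ vanishes at the corresponding translates of $h$.

**Conclusion.** Fix $n$, and let $U$ have density proportional to $e^{-K_\epsilon(u)/2}\prod_ih(x_{ni}+u_i)$. We have just shown that $E\Phi_\epsilon(U)=0$. By Lemma 3(a), $K_U=K_\epsilon$. So $(U_i+x_{ni})_i$ is additive Gaussian relative to $h$. Assertions (a)–(c) are invariant under these translations, so it suffices to check them for $U$.

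Assertions (a) and (c) follow from (2) and the block diagonal covariance in Lemma 3(a). By (5), the density of $U$ factorizes over the nodes and edges of $\mathsf G_\Gamma$, which gives the first implication in (b). The second follows from $(*)$ and the choice of $\zeta$, because $y_\epsilon$ is a Borel injection at each node. ∎

### A.7. Proof of Corollary 1

For a connected graph $\mathsf G$, let $H$ be its adjacency matrix, and let $d$ be the larger of one and its maximum degree. Put

$$\Gamma=\{I-H/(2d)\}^{-1}\otimes I_m.$$

For $Z\sim N(0,\Gamma)$, the conditional covariance of $Z_{S^c}$ given $Z_S$ is

$$\sum_{k\ge0}\{H_{S^cS^c}/(2d)\}^k\otimes I_m.$$

Its $(i,j)$ block is nonzero exactly when a path from $i$ to $j$ avoids $S$. Thus $\Gamma$ is admissible, $\mathsf G_\Gamma=\mathsf G$, and CI for $Z$ is separation in $\mathsf G$.

The eigenvalues of $\Gamma$, and hence those of its diagonal blocks, lie in $[2/3,2]$. So the eigenvalues of $\operatorname{cor}(\Gamma)$ lie in $[1/3,3]$. Applying Theorem 2 to this countable family proves the corollary for connected graphs.

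For a general graph, take independent solutions on its connected components. Their functions $K_U$ add, so the joint law is again additive Gaussian relative to $h$. The three relations and the eigenvalue bound hold component by component. ∎
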